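\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\capa}{cap}
\newcommand{\X}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\trob}{t_{\mathrm{rob}}}

\title{Slowest Gibbs averages and Bregman certificates\\ for mixing of finite Markov chains}
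\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how slowly the Gibbs average $GPG$ of a finite irreducible Markov chain $P$ can converge as the partition defining $G$ varies. Gibbs averages turn out to be extremal. At a geometric time, from any initial law and in any Bregman divergence, every chain obtained from $P$ by adding stationary moves is at least as close to stationarity as some Gibbs average of $P$. For lazy reversible $P$, we give a variational formula that determines the largest worst-case mixing time of $GPG$ up to constants independent of the chain. It covers total variation, relative entropy and the power divergences. We then prove a converse to the entropy method. If $P$ is lazy and reversible and all its Gibbs averages mix in total variation within $t$ steps, then there is a generator of bounded slope whose divergence drops by at least $c/(t\log 2t)$ in one step of $P$, from every law at distance at least $1/4$ from stationarity. Consequently $P$ mixes in $O(t\log 2t)$ steps even when arbitrary stationary kernels are inserted between its steps. The logarithm cannot be removed. For lazy walks on graphs of bounded degree, blocks of size at most two already attain the largest total variation mixing time, up to a factor depending on the degree. For lazy reversible chains on a path or a cycle, no partition increases that mixing time by more than a universal factor.
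\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P$ be an irreducible transition matrix on a finite set $\X$, with stationary distribution $\pi$. A partition $\cO$ of $\X$ determines a Gibbs kernel $G$, which replaces the current state by a draw from $\pi$ restricted to its block. We call $GPG$ a \emph{Gibbs average} of the baseline $P$. Choi and Wang~\cite{CW26} show that $GPG$ is an information projection of $P$ for every Bregman generator. For reversible ergodic $P$, they also prove that $(GPG)^t$ is never farther from stationarity than $P^t$ in the weighted Frobenius norm. That norm averages over the initial state. For the total variation distance from the worst initial state, they observe an improvement only in a numerical example.

This leaves two questions. For a given baseline, how slowly can a Gibbs average mix from its worst initial state? And when all the averages mix quickly, is there always a Bregman divergence whose one-step decay explains this? The first question asks what a user of averaging is guaranteed before a partition is chosen. The second asks whether the freedom to choose the generator is enough to prove that guarantee.

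Gibbs averaging was developed as an acceleration method in~\cite{CW25,CLW25}, and partitions are optimized for various objectives in~\cite{LC26,CWspec,CW26}. The underlying operation, merging states of a reversible network, is classical. Aldous and Fill~\cite[Proposition~4.44]{AF} show that it cannot increase the relaxation time. Their Open Problem~4.45 asks whether it can increase the mixing time by more than a constant factor. Hermon and Peres~\cite[Theorem~3(c)]{HPsens} show that it can: they construct graphs of bounded degree on $N$ vertices in which merging some pairs costs a factor of order $\log N$. Related constructions for perturbed edge weights are due to Ding and Peres~\cite{DP} and Hermon~\cite{Her}. These are specially built examples. We know of no earlier result that determines the possible loss under merging for an arbitrary baseline.

Adding moves raises the same difficulty. It improves the asymptotic variance of a reversible chain~\cite{Pes}, but extra updates can delay mixing~\cite{Hol} outside the monotone setting of Peres and Winkler~\cite{PW}. Ganapathy~\cite{Gan} introduced the \emph{robust mixing time}, in which an adversary inserts a $\pi$-stationary kernel after each step, and applied it to reversible liftings. Gibbs averaging is one very special strategy for this adversary.

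Upper bounds that survive averaging come from functional inequalities. Examples are the logarithmic Sobolev inequality~\cite{DSC}, the spectral profile~\cite{GMT}, and inequalities for $\phi$-entropies~\cite{BT,Cha,Rag}. No quantity that is stable under comparison of Dirichlet forms can answer the first question in total variation. Indeed, the lazy walks on a complete graph and on a regular expander of bounded degree have comparable forms. Every Gibbs average of the former mixes in a bounded number of steps, while the latter needs order $\log N$.

The results of this paper are the following. Write $t^\star_{\TV}(P)$ and $t^\star_\phi(P)$ for the largest mixing times of $GPG$, over all partitions, in total variation and in the divergence generated by $\phi$.
\begin{itemize}[leftmargin=*]
\item \textbf{Extremality of Gibbs averages.}
Let $Q$ be $\pi$-stationary with $Q\ge P$ off the diagonal. For every generator, initial law and geometric time, some Gibbs average of $P$ is at least as far from stationarity as $Q$ (Theorem~\ref{thm:extremal}). No constant is lost, and neither chain needs to be reversible.

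\item \textbf{A formula for the slowest average.}
For lazy reversible $P$ with Dirichlet form $\cE$, up to universal constants,
\[
t^\star_{\TV}(P)\asymp\Psi(P):=\sup_{f\text{ nonconstant}}
\frac{\norm{f-\pi(f)}_1}{2\max_s\cE(f,\one_{\{f>s\}})}.
\]
This follows from an exact identity valid for all irreducible chains (Theorem~\ref{thm:identity}). For lazy reversible $P$, Theorem~\ref{thm:general} gives a corresponding formula for $t^\star_\phi(P)$ under a growth condition on $\phi$. The condition allows relative entropy and all powers $u^p$ with $p>1$.

\item \textbf{A certifying generator and robust mixing.}
For lazy reversible $P$, one generator certifies the mixing of all Gibbs averages, with only a logarithmic loss (Theorem~\ref{thm:certificate}). It follows that the robust mixing time satisfies
\[
t^\star_{\TV}(P)\le\trob(P)\le C\,t^\star_{\TV}(P)\log\bigl(2t^\star_{\TV}(P)\bigr).
\]
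The constant is universal, and the logarithm is necessary (Proposition~\ref{prop:sharp}). Thus a single fixed partition is almost as strong as an arbitrary time-dependent adversary, whatever the size of $\X$.

\item \textbf{Blocks of size two.}
For lazy walks on graphs of bounded degree, a partition into pairs and singletons attains $t^\star_{\TV}(P)$ up to a factor depending on the degree (Theorem~\ref{thm:pairs}). On the lamplighter graph over an $n$-cycle, such a partition raises the mixing time from order $n^2$ to at least order $n^3$.
\end{itemize}

All mixing times here refer to the worst initial state and count transitions. The formulas are variational, and we do not claim that the extremal partition or the certifying generator can be computed efficiently.

Section~\ref{sec:prelim} fixes notation and relates mixing to exit times. Section~\ref{sec:extremal} proves extremality and the total variation formula, and applies the formula to paths and cycles. Section~\ref{sec:general} treats general generators. Section~\ref{sec:certificate} constructs the certifying generator, and Section~\ref{sec:pairs} treats blocks of size two.

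\section{Preliminaries}\label{sec:prelim}

Let $N:=|\X|\ge2$, and let $\mathcal S(\pi)$ be the set of $\pi$-stationary transition matrices. The baseline $P\in\mathcal S(\pi)$ is always irreducible. It is \emph{lazy} if $P(x,x)\ge1/2$ for all $x$. Inner products, adjoints, variances and the norms $\norm{\cdot}_p$ are taken with respect to $\pi$. A \emph{density} is a function $f\ge0$ with $\pi(f)=1$. We put
\[
\cE(f,g)=\cE_P(f,g):=\inner{f}{(I-P)g},\qquad \cE(f):=\cE(f,f),\qquad c(x,y):=\pi(x)P(x,y).
\]
Irreducibility gives $\cE(f)>0$ for nonconstant $f$. For reversible $P$, the relaxation time $\trel$ is the best constant in $\Var(f)\le\trel\,\cE(f)$. If $P$ is also lazy, its spectrum lies in $[0,1]$. The letters $c$ and $C$ without arguments denote positive constants, which are universal unless stated otherwise.

\subsection{Bregman divergences and Gibbs kernels}

As in~\cite{CW26}, a \emph{generator} is a continuous convex function $\phi$ on $[0,\infty)$ that is continuously differentiable on $(0,\infty)$. We always normalize it by $\phi(1)=\phi'(1)=0$. Let $B_\phi(a,b):=\phi(a)-\phi(b)-\phi'(b)(a-b)$. For distributions $\mu$ and $\nu$ with densities $f$ and $g>0$, define
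\[
D_\phi(\mu\|\nu):=\pi\bigl(B_\phi(f,g)\bigr),\qquad\text{so that}\qquad D_\phi(\mu\|\pi)=\pi(\phi(f)).
\]
The divergence of a kernel $K$ from stationarity in~\cite{CW26} is the $\pi$-average of $D_\phi(K(x,\cdot)\|\pi)$ over $x$. By Jensen's inequality, $D_\phi(\mu K\|\pi)\le D_\phi(\mu\|\pi)$ for $K\in\mathcal S(\pi)$.

Put $W(s):=2+\phi'(s)$ for $s\ge2$. We call $\phi$ \emph{moderate} if $\phi(5/4)>0$ and, for some $\kappa\ge1$,
\begin{equation}\label{eq:moderate}
W(s)\le s^\kappa,\qquad W(s^2)\le W(s)^\kappa\qquad(s\ge2).
\end{equation}
Examples are $(\sqrt u-1)^2$, $u\log u-u+1$, and $u^p-1-p(u-1)$ for $p>1$. For moderate $\phi$, fix a tolerance $0<\varepsilon\le\phi(5/4)$, and define
\begin{align*}
t_{\TV}(K)&:=\min\{t\ge1:\max_x\norm{K^t(x,\cdot)-\pi}_{\TV}\le1/4\},\\
t_\phi(K)&:=\min\{t\ge1:\max_xD_\phi(K^t(x,\cdot)\|\pi)\le\varepsilon\}.
\end{align*}
Jensen's inequality gives $D_\phi(\mu\|\pi)\ge\phi(1+\norm{\mu-\pi}_{\TV})$. Hence $t_{\TV}\le t_\phi$.

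For a partition $\cO=(\cO_i)$, the Gibbs kernel $G$ is the orthogonal projection onto block-constant functions. The \emph{projection chain}
\[
\overline P(i,j):=\frac1{\pi(\cO_i)}\sum_{x\in\cO_i,\,y\in\cO_j}c(x,y)
\]
inherits irreducibility, laziness and reversibility from $P$. We identify functions on its state space with block-constant functions on $\X$. Its form is then the restriction of $\cE$. For $t\ge1$, $x\in\cO_i$ and $y\in\cO_j$, one has $(GPG)^t(x,y)/\pi(y)=\overline P^{\,t}(i,j)/\pi(\cO_j)$; see~\cite[Section~3]{CW26}. Thus $GPG$ and $\overline P$ have the same mixing times. We study
\[
t^\star_{\TV}(P):=\max_{\cO}t_{\TV}(GPG),\qquad t^\star_\phi(P):=\max_{\cO}t_\phi(GPG).
\]
The one-block partition has mixing time one and can be omitted from all maxima.

\subsection{Flux across level sets}

The \emph{flux} of a function $f$ at level $s$, and its maximal flux, are
\[
\Phi_f(s):=\cE(f,\one_{\{f>s\}}),\qquad \Phi(f):=\max_s\Phi_f(s).
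\]
For $S=\{f>s\}$ we have $\Phi_f(s)=\inner{f-s}{\one_S-P\one_S}\ge0$, since the two factors never have opposite signs. Moreover, $\int\Phi_f(s)\,ds=\cE(f)$. For reversible $P$,
\begin{equation}\label{eq:flux}
\Phi_f(s)=\sum_{f(y)>s\ge f(z)}c(y,z)\bigl(f(y)-f(z)\bigr).
\end{equation}
We say that $Q\in\mathcal S(\pi)$ \emph{dominates} $P$ if $Q(x,y)\ge P(x,y)$ for all $x\ne y$. In that case $I+Q-P$ belongs to $\mathcal S(\pi)$ and has nonnegative flux, so
\begin{equation}\label{eq:domination}
\cE_P(f,\one_{\{f>s\}})\le\cE_Q(f,\one_{\{f>s\}}).
\end{equation}
With suprema over nonconstant $f$, define
\[
\Psi(P):=\sup_f\frac{\norm{f-\pi(f)}_1}{2\Phi(f)},\qquad
\zeta(P):=\sup_f\frac{\norm{f-\pi(f)}_1}{\norm{(I-P^*)f}_1}.
\]
The quantity $\zeta$ is a version of one of the mixing parameters of Aldous~\cite{Ald,AF}. Since $\norm{(I-P^*)f}_1=2\max_{S\subseteq\X}\cE(f,\one_S)$, the two definitions differ only in which sets are tested. In particular, $\zeta(P)\le\Psi(P)$.

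\subsection{Exit times}

Let $K$ be irreducible. For a nonempty set $A$ with $\pi(A)\le1/2$, let $\tau_A$ be the first time $t\ge0$ at which the chain is outside $A$. We will use the standard bounds
\begin{equation}\label{eq:zeta}
\E_x\tau_A\le2\zeta(K),\qquad \zeta(K)\le2t_{\TV}(K),\qquad \trel(K)\le\zeta(K),
\end{equation}
the last for reversible $K$. To verify them, first note that
\begin{equation}\label{eq:half}
\pi(v)\le\norm{v-\pi(v)}_1\qquad\text{if }v\ge0\text{ and }\pi(v>0)\le1/2.
\end{equation}
Apply this to the density $v$ of the expected occupation measure before $\tau_A$. It satisfies $\pi(v)=\E_x\tau_A$ and $\norm{(I-K^*)v}_1\le2$, which gives the first bound. The second follows from $f-\pi(f)=\sum_{t\ge0}(K^*)^t(I-K^*)f$, because $t_{\TV}$ steps at least halve the $L^1$ norm of a centered function. For the third, take $f$ to be an eigenfunction.

For lazy reversible $K$, let $\lambda(A)\in(0,1/2]$ be the minimum of $\cE_K(g)/\norm g_2^2$ over nonzero $g$ supported in $A$. The restriction of $K$ to $A$ has spectral radius $1-\lambda(A)$. If $x$ maximizes a corresponding nonnegative eigenfunction, then
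\begin{equation}\label{eq:perron}
\Prob_x(\tau_A>t)\ge(1-\lambda(A))^t\qquad(t\ge0).
\end{equation}
Put $W_A:=W(1/\pi(A))$. Let $\rho_\phi(K)$ be the least $t\ge1$ such that $\Prob_x(\tau_A>t)\le1/W_A$ for all $x$ and all nonempty $A$ with $\pi(A)\le1/2$.

Criteria of the following kind are known for total variation~\cite{Ald,Oli,PS,BHP} and for relative entropy and $L^2$~\cite{HPchar}. We include a proof for moderate generators, following the method of~\cite{BHP,HPchar}. It uses Starr's maximal inequality~\cite{Sta}: for reversible $K$ and $1<p<\infty$,
\[
\Bigl\lVert\sup_{n\ge0}|K^{2n}g|\Bigr\rVert_p\le\frac p{p-1}\norm g_p.
\]

\begin{prop}[Exit-time criterion]\label{prop:exit}
Let $K$ be lazy, reversible and irreducible, and let $\phi$ be moderate. Then $c\rho_\phi(K)\le t_\phi(K)\le C\rho_\phi(K)$, with constants depending only on $\phi$ and $\varepsilon$. Moreover, $t_{\TV}(K)\le C\zeta(K)$ with a universal constant.
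\end{prop}

\begin{proof}
For the lower bound, fix $x$ and $A$, and put $s:=1/\pi(A)$ and $a:=K^{t_\phi}(x,A)$. Then $a\le3/4$, and Jensen's inequality gives $\phi(as)/s\le\varepsilon$. If $s\ge4$ and $as\ge2\sqrt s$, then $\phi(as)\ge\phi'(\sqrt s)\,as/2$. Hence
\[
a\le\max\{2/\sqrt s,\ 2\varepsilon/\phi'(\sqrt s)\}\qquad(s\ge4).
\]
By \eqref{eq:moderate} and $\phi'(2)>0$, it follows that $a\le\min\{3/4,\,CW_A^{-c}\}$ for all $s\ge2$. A fixed power of this minimum is at most $1/W_A$. Since $\max_x\Prob_x(\tau_A>t)$ is submultiplicative in $t$, we obtain $\rho_\phi\le Ct_\phi$.

For the upper bound, write $\rho:=\rho_\phi(K)$. By \eqref{eq:perron}, $1/\lambda(A)\le2\rho$ whenever $\pi(A)\le1/2$. Testing with the positive or negative part of a second eigenfunction gives $\trel\le2\rho$.

Fix an integer $M\ge5$ with $2^{3-M}\le\varepsilon/2$, and put $p:=1+1/(2\kappa M)$. Let $f$ be the density of $K^t(x,\cdot)$. For a level $s$, put
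\[
B:=\{f>s\},\qquad \eta:=s\pi(B)+s^{-\kappa M},\qquad A:=\{y:\sup_{n\ge0}K^n(y,B)>\eta\}.
\]
Starr's inequality, applied to $\one_B$ and $K\one_B$, gives
\[
\pi(A)\le C\pi(B)\eta^{-p}\le Cs^{-1}\eta^{1-p}\le Cs^{-1/2}\le s^{-1/4}
\]
for $s\ge s_0$, where $s_0\ge16$ depends only on $\kappa$ and $M$. The strong Markov property gives $K^t(x,B)\le\Prob_x(\tau_A>t)+\eta$. Therefore, if $s\ge s_0$ and $\lfloor t/\rho\rfloor\ge\kappa^2M$,
\begin{equation}\label{eq:tail}
\pi((f-s)_+)=K^t(x,B)-s\pi(B)\le s^{-\kappa M}+W(s^{1/4})^{-\lfloor t/\rho\rfloor}\le2W(s)^{-M}.
\end{equation}
In particular, $\pi((f-s_0)_+)\le1/16$. Splitting $f$ at the level $s_0$ shows that $\norm{K^nf-1}_1\le s_0e^{-n/\trel}+1/8$. Thus $t_{\TV}\le C\rho$. Finally,
\[
\phi(u)=\phi(u\wedge s_0)+\phi'(s_0)(u-s_0)_++\int_{s_0}^\infty(u-s)_+\,dW(s).
\]
By \eqref{eq:tail}, the last two terms contribute at most $2^{3-M}$ to $\pi(\phi(f))$. The first term is at most $C|u-1|$, so it contributes at most $\varepsilon/2$ once $t$ is a large multiple of $t_{\TV}$. This proves $t_\phi\le C\rho$.

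For the last assertion, take $\phi(u)=(\sqrt u-1)^2$ and $\varepsilon=\phi(5/4)$. Then $W\le3$, so \eqref{eq:zeta} and Markov's inequality give $\rho_\phi\le\lceil6\zeta\rceil$. Here $\zeta\ge\trel\ge1$.
\end{proof}

\section{Extremality of Gibbs averages}\label{sec:extremal}

We find slow partitions by projecting onto a cone of functions that respect an ordering of the states. The projection pools some consecutive states, and the pooled sets become the blocks. The same pooling is familiar from isotonic regression~\cite{BBBB}. The \emph{level partition} of a function $h$ consists of the nonempty sets $\{h=a\}$.

\begin{lemma}[Ordered projection]\label{lem:cone}
Let $\emptyset\ne S_1\subsetneq\dots\subsetneq S_m\subsetneq\X$. Let $\cC$ be the cone of nonnegative combinations of the $\one_{S_i}$, or the sum of this cone and the constants. Let $\ell$ be linear, and let $\cB$ be bilinear with $\cB(k,k)>0$ for every nonzero $k\in\operatorname{span}\cC$. Then there is $h\in\cC$ such that
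\[
\cB(k,h)\ge\ell(k)\qquad(k\in\cC),
\]
and $\cB(k,h)=\ell(k)$ for every $k\in\operatorname{span}\cC$ that is constant on the blocks of the level partition of $h$.
\end{lemma}

\begin{proof}
Stampacchia's theorem~\cite[Chapter~II]{KS} applies to any coercive bilinear form, symmetric or not, and any nonempty closed convex set. It gives $h\in\cC$ with $\cB(k-h,h)\ge\ell(k-h)$ for all $k\in\cC$. Replacing $k$ by $h+k$, by $0$ and by $2h$ gives the stated inequality and $\cB(h,h)=\ell(h)$. If $\cC$ contains the constants, equality holds for them.

Write $h=\eta_0+\sum_i\eta_i\one_{S_i}$. The identity $\cB(h,h)=\ell(h)$ forces equality for each $\one_{S_i}$ with $\eta_i>0$. A function in $\operatorname{span}\cC$ that is constant on the blocks of the level partition of $h$ has coefficient zero on every other $\one_{S_i}$.
\end{proof}

Fix $r>0$ and put $R_K:=(I+r(I-K))^{-1}$. This is the kernel $K$ run for an independent geometric number of steps with values in $\{0,1,\dots\}$ and mean $r$.

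\begin{theorem}[Pythagorean inequality at geometric times]\label{thm:extremal}
Let $Q\in\mathcal S(\pi)$ dominate $P$. For every generator $\phi$, distribution $\mu$ and $r>0$, there is a partition such that $\nu:=\mu R_Q$ and $\overline\nu:=\mu R_{GPG}G$ satisfy
\begin{equation}\label{eq:pyth}
D_\phi(\overline\nu\|\pi)\ge D_\phi(\overline\nu\|\nu)+D_\phi(\nu\|\pi).
\end{equation}
In particular, $D_\phi(\mu R_Q\|\pi)\le\max_{\cO}D_\phi(\mu R_{GPG}\|\pi)$.
\end{theorem}

\begin{proof}
Let $f$ be the density of $\nu$. It is positive because $Q$ is irreducible. Let $\cC$ be the cone of nondecreasing functions of $f$, and put
\[
\cB(k,h):=\inner kh+r\cE_P(k,h),\qquad \ell(k):=\inner k{\phi'(f)}.
\]
Take $h$ from Lemma~\ref{lem:cone}, and use its level partition.

By the definition of $R_Q$, we have $\inner fh+r\cE_Q(f,h)=\mu(h)$. Since $h\in\cC$, inequality \eqref{eq:domination} gives $\cB(f,h)\le\mu(h)$. The density $\overline f$ of $\overline\nu$ is block-constant, and $\cB(\overline f,k)=\mu(k)$ for every block-constant $k$. Hence
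\[
\ell(f)\le\cB(f,h)\le\mu(h)=\cB(\overline f,h)=\ell(\overline f).
\]
The left side of \eqref{eq:pyth} minus its right side equals $\ell(\overline f)-\ell(f)$, which proves \eqref{eq:pyth}. The last assertion holds because applying $G$ cannot increase the divergence from $\pi$.
\end{proof}

\subsection{The slowest average in total variation}

\begin{theorem}[Exact formula for the slowest projection chain]\label{thm:identity}
For every irreducible $P$,
\[
\max_{\cO}\zeta(\overline P)=\Psi(P).
\]
Consequently $t^\star_{\TV}(P)\ge\Psi(P)/2$. If $P$ is lazy and reversible, then also $t^\star_{\TV}(P)\le C\Psi(P)$.
\end{theorem}

\begin{proof}
A block-constant function has the same flux for $\overline P$ as for $P$. Thus $\zeta(\overline P)\le\Psi(\overline P)\le\Psi(P)$.

Conversely, let $f$ be nonconstant, with $\min f=0$. Apply Lemma~\ref{lem:cone} to the nonempty sets $\{f>s\}$, $s\ge0$, without constants, taking
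\[
\cB:=\cE,\qquad \ell(k):=\inner{k-\pi(k)}{\operatorname{sgn}(f-\pi(f))}.
\]
The resulting $h=\sum_i\eta_i\one_{S_i}$ satisfies
\begin{equation}\label{eq:dual}
\norm{f-\pi(f)}_1=\ell(f)\le\cE(f,h)\le\Phi(f)\sum_i\eta_i=\Phi(f)\max h.
\end{equation}
In particular, $h\ne0$. Use the level partition of $h$, and put $O:=\{h=\max h\}$ and $O':=\{h=0\}$. Let $w$ be the centered block-constant solution of
\[
(I-\overline P^{\,*})w=\one_O/\pi(O)-\one_{O'}/\pi(O').
\]
Both $\cE(\cdot,h)$ and $\ell$ vanish on constants, so they agree on all block-constant functions. Therefore
\[
\max h=\cE(w,h)=\ell(w)\le\norm w_1\le2\zeta(\overline P).
\]
Together with \eqref{eq:dual}, this proves the identity. The two consequences follow from \eqref{eq:zeta} and Proposition~\ref{prop:exit}.
\end{proof}

The numerical example in~\cite{CW26} is a lazy Metropolis chain on a cycle. For such baselines, the total variation comparison observed there holds up to a constant for every target and every partition.

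\begin{corollary}[Paths and cycles]\label{cor:cycle}
If $P$ is lazy and reversible and its transition graph is a path or a cycle, then $t_{\TV}(GPG)\le Ct_{\TV}(P)$ for every partition.
\end{corollary}

\begin{proof}
Give each edge $\{x,y\}$ length $1/c(x,y)$, and let $d$ be the resulting distance. If $\Phi(f)\le1$, then \eqref{eq:flux} shows that $f$ is $1$-Lipschitz for $d$. Hence $2\Psi(P)\le\E\,d(X,Y)$, where $X$ and $Y$ are independent with law $\pi$.

View a cycle as a metric circle. Let $g_1$ and $g_2$ be the distances to two points of the circle a quarter turn apart. Then $d(x,y)\le\sum_i|g_i(x)-g_i(y)|$. The number $\pi(x)(I-P)g_i(x)$ is the difference between the mean slopes of $g_i$ on the two edges at $x$. The slope of $g_i$ is $\pm1$ and changes sign twice, so $\norm{(I-P)g_i}_1\le4$. Thus
\[
\E\,d(X,Y)\le2\sum_i\norm{g_i-\pi(g_i)}_1\le16\,\zeta(P).
\]
On a path, the same argument uses only the distance to an endpoint. Now apply \eqref{eq:zeta} and Theorem~\ref{thm:identity}.
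\end{proof}

\section{The slowest average for general generators}\label{sec:general}

Let $P$ be lazy and reversible, and let $\phi$ be moderate. Let $\mathcal U_\phi$ be the set of functions $u$ such that
\[
0<\pi(u>1)\le\frac12,\qquad 1\le u\le2+\phi'\Bigl(\frac1{\pi(u>1)}\Bigr).
\]
Define
\[
\theta(u):=\max_{1\le s<\max u}\frac{\cE(u,\one_{\{u>s\}})}{\inner u{\one_{\{u>s\}}}},\qquad
\Psi_\phi(P):=\sup_{u\in\mathcal U_\phi}\frac{\log\max u}{\theta(u)}.
\]
Irreducibility and laziness give $0<\theta(u)\le1/2$. The generator enters only through the permitted height of $u$. As a function of $1/\pi(u>1)$, this height is logarithmic for relative entropy and polynomial for power generators.

\begin{theorem}[Worst-case mixing over all partitions]\label{thm:general}
Let $P$ be lazy and reversible, and let $\phi$ be moderate. Then
\[
c\,\Psi_\phi(P)\le t^\star_\phi(P)\le C\,\Psi_\phi(P),
\]
where the constants depend only on $\phi$ and $\varepsilon$.
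\end{theorem}

\begin{proof}
For a lazy reversible chain $K$ and a set $A$ with $\pi(A)\le1/2$, put $e_{A,\theta}(x):=\E_x(1-\theta)^{-\tau_A}$. For $0<\theta<\lambda(A)$, this function is finite and continuous in $\theta$. It equals one outside $A$, exceeds one on $A$, and satisfies
\begin{equation}\label{eq:mgf}
(I-K)e_{A,\theta}=\theta e_{A,\theta}\qquad\text{on }A.
\end{equation}
By \eqref{eq:perron}, its maximum tends to infinity as $\theta\uparrow\lambda(A)$, and is infinite for $\lambda(A)\le\theta<1$.

\emph{Upper bound.} Let $K=\overline P$ be a projection chain, and fix $A$. Choose $\theta$ so that $\max e_{A,\theta}=W_A$. As a function on $\X$, $e_{A,\theta}$ belongs to $\mathcal U_\phi$, and \eqref{eq:mgf} gives $\theta(e_{A,\theta})=\theta$. Hence $\theta\,\Psi_\phi(P)\ge\log W_A$. In particular, $\Psi_\phi(P)\ge\log2$. Markov's inequality gives
\[
\Prob_x(\tau_A>t)\le W_Ae^{-\theta t}\le1/W_A\qquad\text{for }t\ge2\Psi_\phi(P).
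\]
Thus $\rho_\phi(\overline P)\le\lceil2\Psi_\phi(P)\rceil$, and Proposition~\ref{prop:exit} applies.

\emph{Lower bound.} Fix $u\in\mathcal U_\phi$ and put $\theta:=\theta(u)$. We claim that there are a partition and a nonempty union of blocks $A\subseteq\{u>1\}$ such that, for the projection chain,
\begin{equation}\label{eq:claim}
\max e_{A,\theta}\ge\max u.
\end{equation}
Let $\cC$ be the cone generated by the indicators of the nonempty sets $\{u>s\}$, $s\ge1$. Put $\cB(k,h):=\cE(k,h)-\theta\inner kh$. If $\cB$ is not positive definite on $\operatorname{span}\cC$, take the level partition of $u$ and $A:=\{u>1\}$. Then $\lambda(A)\le\theta$ for the projection chain, and the left side of \eqref{eq:claim} is infinite.

Otherwise, let $x_0$ maximize $u$, and apply Lemma~\ref{lem:cone} with $\ell(k):=k(x_0)$. The resulting $h$ is nonzero. Take its level partition and $A:=\{h>0\}$. Positive definiteness gives $\theta<\lambda(A)$ for the projection chain, so $e:=e_{A,\theta}$ is finite. Equation~\eqref{eq:mgf} gives $\cB(e,h)=0$, whereas the definition of $\theta(u)$ gives $\cB(u,h)\le0$. Since $u-1\in\cC$,
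\[
u(x_0)-1\le\cB(u-1,h)\le\cB(e-1,h)=e(x_0)-1.
\]
This proves \eqref{eq:claim}.

Put $\rho:=\rho_\phi(\overline P)$ and $\beta:=(\log W_A)/(2\rho)$. Since $\Prob_x(\tau_A>n\rho)\le W_A^{-n}$ and $W_A\ge2$,
\[
\E_x\exp(\beta\tau_A)\le\sum_{n\ge1}W_A^{n/2}\,W_A^{1-n}\le W_A^3.
\]
Suppose that $2\theta\le\beta$. Then \eqref{eq:claim}, the bound $(1-\theta)^{-1}\le\exp(2\theta)$, and Jensen's inequality give
\[
\log\max u\le\frac{2\theta}\beta\log W_A^3=12\,\theta\rho.
\]
If instead $2\theta>\beta$, then $\log\max u\le\log W_A<4\theta\rho$, because $A\subseteq\{u>1\}$. In both cases $(\log\max u)/\theta\le12\rho\le Ct_\phi(\overline P)$.
\end{proof}

\begin{corollary}[Comparison through Gibbs averages]\label{cor:comparison}
Let $P$ and $Q$ be lazy and $\pi$-reversible, with $Q(x,y)\ge aP(x,y)$ for all $x\ne y$ and some $a>0$. Then $t_{\TV}(Q)\le Ca^{-1}t^\star_{\TV}(P)$. For moderate $\phi$, also $t_\phi(Q)\le Ca^{-1}t^\star_\phi(P)$, with $C$ depending only on $\phi$ and $\varepsilon$.
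\end{corollary}

\begin{proof}
By \eqref{eq:flux}, $\Psi(Q)\le\Psi(P)/a$ and $\Psi_\phi(Q)\le\Psi_\phi(P)/a$. Apply Theorems~\ref{thm:identity} and~\ref{thm:general} to both chains.
\end{proof}

Thus, among lazy $\pi$-reversible chains, any slowdown caused by adding edges or by a bounded change of the transition probabilities is reproduced, up to a constant, by a partition.

\section{A certifying generator and robust mixing}\label{sec:certificate}

Following~\cite{Gan}, let $\trob(P)$ be the least $t\ge1$ such that
\[
\norm{\mu PK_1PK_2\cdots PK_t-\pi}_{\TV}\le1/4
\]
for every distribution $\mu$ and all $K_1,\dots,K_t\in\mathcal S(\pi)$. Taking $K_i=G$ and starting from $\mu G$ shows that $t^\star_{\TV}(P)\le\trob(P)$.

A generator $\phi$ is an \emph{$\eta$-certificate} for $P$ if $|\phi'|\le1$ and
\[
D_\phi(\mu\|\pi)-D_\phi(\mu P\|\pi)\ge\eta\qquad\text{whenever }\norm{\mu-\pi}_{\TV}\ge1/4.
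\]
For such a generator, $0\le D_\phi(\mu\|\pi)\le2$. Neither this divergence nor total variation increases under a stationary kernel. An $\eta$-certificate therefore gives
\begin{equation}\label{eq:cert}
t^\star_{\TV}(P)\le\trob(P)\le1+2/\eta.
\end{equation}
The next theorem shows that slow Gibbs averages are, up to a logarithm, the only obstruction to a good certificate.

\begin{theorem}[Existence of a certifying generator]\label{thm:certificate}
Every lazy reversible $P$ has an $\eta$-certificate with
\[
\eta\ge\frac c{\Psi(P)\log(2\Psi(P))}.
\]
Consequently, $t^\star_{\TV}(P)\le\trob(P)\le C\,t^\star_{\TV}(P)\log(2t^\star_{\TV}(P))$.
\end{theorem}

If there is no certificate, then some family of densities dissipates little at every level. From truncations of these densities we will assemble one function with large mass and small flux, contradicting the definition of $\Psi$.

Throughout the proof, write $\Psi:=\Psi(P)$, and recall that $\Psi\ge\trel\ge1$. We first show that levels with large flux can be discarded.

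\begin{lemma}[Levels of small flux]\label{lem:flatten}
Let $P$ be reversible, let $v\ge0$, and let $b>0$. Let $J$ be the set of $s\ge0$ with $\Phi_v(s)\le b$ and $\pi(v>s)\le1/2$. Then $\int_J\pi(v>s)\,ds\le2b\Psi$.
\end{lemma}

\begin{proof}
The function $\widetilde v:=\int_J\one_{\{v>s\}}\,ds$ is a nondecreasing $1$-Lipschitz function of $v$. Each of its nontrivial upper level sets equals $\{v>s\}$ for some $s\in J$. Hence $\Phi(\widetilde v)\le b$ by \eqref{eq:flux}. Since $\pi(\widetilde v>0)\le1/2$, inequality \eqref{eq:half} gives $\pi(\widetilde v)\le2b\Psi$.
\end{proof}

For $j\ge1$, put $k_j(u):=\min\{2^j,(u-2^j)_+\}$, so that $\sum_{i\ge j}k_i(u)=(u-2^j)_+$. Define generators by $\phi_j(1):=0$ and
\[
\phi_0'(u):=\tfrac14\bigl((u\wedge4)-1\bigr),\qquad \phi_j'(u):=2^{-j}k_j(u)\quad(j\ge1).
\]
All of them satisfy $|\phi_j'|\le1$. For a density $f$, define
\[
d_j(f):=\pi(\phi_j(f))-\pi(\phi_j(Pf)),\qquad m_j(f):=2^j\pi(f>2^{j+1}).
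\]
Both quantities vanish for $2^j\ge1/\min_x\pi(x)$. For $j\ge1$ we have $0\le d_j(f)\le1$. Also $m_j(f)\le\pi(k_j(f))$, so $\sum_{j\ge1}m_j(f)\le1$.

\begin{lemma}[Dissipation at one level]\label{lem:dissipation}
Let $P$ be lazy and reversible. For every density $f$ and every $j\ge1$,
\begin{gather}
\cE(f\wedge4)\le8d_0(f),\qquad \cE(k_j(f))\le2^{j+1}d_j(f),\label{eq:local}\\
\sum_{y,z}c(y,z)\,(f(y)-2^{j+1})_+\,\one_{\{Pf(z)\le2^j\}}\le d_j(f).\label{eq:far}
\end{gather}
\end{lemma}

\begin{proof}
Since $\sum_yc(y,z)(f(y)-Pf(z))=0$ for each $z$, we have
\[
d_j(f)=\sum_{y,z}c(y,z)B_{\phi_j}\bigl(f(y),Pf(z)\bigr)\qquad(j\ge0).
\]
If $j\ge1$ and $b\le2^j$, then $B_{\phi_j}(a,b)=\phi_j(a)\ge(a-2^{j+1})_+$. This gives \eqref{eq:far}.

If $\phi'$ is $L$-Lipschitz, then $B_\phi(a,b)\ge(\phi'(a)-\phi'(b))^2/(2L)$. Put $g:=\phi_j'(f)$. For each $z$, the sum $\sum_yc(y,z)(g(y)-a)^2$ is smallest at $a=Pg(z)$. Hence
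\[
2L\,d_j(f)\ge\norm g_2^2-\norm{Pg}_2^2\ge\cE(g),
\]
where the last step uses laziness. Taking $L=1/4$ for $j=0$ and $L=2^{-j}$ for $j\ge1$ proves \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
Let $n$ be the least positive integer with
\[
T:=2^n\ge2^{15}n\Psi.
\]
Then $T\le C\Psi\log(2\Psi)$. We show that some convex combination of the $\phi_j$ is a $(1/T)$-certificate. The bounds on $\trob$ then follow from \eqref{eq:cert} and Theorem~\ref{thm:identity}.

Consider the finite-dimensional vectors $(d_j(f))_j$, where $f$ ranges over densities with $\pi((f-1)_+)\ge1/4$. If their convex hull misses the set $\{z:z_j\le1/T\text{ for all }j\}$, a separating hyperplane gives the required combination. Suppose, for a contradiction, that it meets this set. Then there is a random density $f$, taking finitely many values, such that
\begin{equation}\label{eq:random}
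\pi((f-1)_+)\ge1/4,\qquad \E\,d_j(f)\le1/T\quad\text{for all }j\ge0.
\end{equation}

\emph{Step 1: a constant amount of mass lies at high levels.}
Since $\pi(f\wedge4)\le1$, the Poincar\'e inequality and \eqref{eq:local} give
\[
\frac14\le\sqrt{\Var(f\wedge4)}+\pi((f-4)_+)\le\sqrt{8\Psi d_0(f)}+2\sum_{j\ge1}m_j(f).
\]
For $j\ge1$, the support of $k_j(f)$ has mass at most $1/2$. Thus
\[
m_j(f)\le2^{-j}\norm{k_j(f)}_2^2\le2^{1-j}\Var(k_j(f))\le4\Psi d_j(f).
\]
Taking expectations and using the choice of $T$, we obtain $\E\sum_{j\ge4n}m_j(f)\ge1/16$.

Group the indices into windows $I_q:=\{qn,\dots,qn+n-1\}$, $q\ge4$. Let $f_1,\dots,f_T$ be independent copies of $f$, and put
\[
M_q:=\sum_{t=1}^T\sum_{j\in I_q}m_j(f_t).
\]
For some residue class modulo $4$, the sum over $q$ in that class satisfies
\begin{equation}\label{eq:mass}
\E\sum_qM_q\ge T/64.
\end{equation}
From now on, $q$ ranges over this class, and windows with $M_q=0$ are omitted. Note that $\sum_qM_q\le T$.

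\emph{Step 2: one truncation from each window.}
Call a pair $(t,j)$ with $j\in I_q$ \emph{heavy} if $m_j(f_t)\ge M_q/(2nT)$. Heavy pairs account for at least half of $M_q$. Given $f_1,\dots,f_T$, choose for each $q$ a heavy pair $(t_q,j_q)$, with probability proportional to $m_j(f_t)$. Put
\[
w_q:=\frac{M_q}{n\,m_{j_q}(f_{t_q})}\in\Bigl[\frac1n,2T\Bigr],\qquad g_q:=w_q\,k_{j_q}(f_{t_q}),\qquad H_q:=2^{j_q}w_q.
\]
Let $\E'$ denote expectation given $f_1,\dots,f_T$. For any nonnegative array $a(t,j)$ determined by these densities,
\begin{equation}\label{eq:selection}
\E'\bigl[w_q\,a(t_q,j_q)\bigr]\le\frac2n\sum_{t=1}^T\sum_{j\in I_q}a(t,j).
\end{equation}
Define
\[
F:=\frac1T\sum_{t=1}^TPf_t,\qquad v:=\max\Bigl\{F,\ \max_qg_q\Bigr\},\qquad L_q:=[H_q/2,H_q).
\]
We have $g_q\le H_q$, and $L_q\subseteq[T^{q-1},T^{q+2})$ because $2n\le T$. In particular, the intervals $L_q$ are disjoint.

The function $g_q$ equals $H_q$ on a set of mass at least $2^{-j_q}m_{j_q}(f_{t_q})$. Hence
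\begin{equation}\label{eq:gain}
|L_q|\,\pi(v>s)\ge\frac{M_q}{2n}\qquad(s\in L_q).
\end{equation}
Moreover, $\sum_qg_q\le2T\sum_tf_t$, so $\pi(v)\le1+2T^2$. Every $s\in L_q$ is at least $T^3$, and therefore $\pi(v>s)\le1/2$.

\emph{Step 3: the flux of $v$.}
Fix $s\in L_q$. Classify the terms $(y,z)$ of \eqref{eq:flux} by a function that attains the maximum defining $v(y)$.
\begin{itemize}[leftmargin=*]
\item The terms with $v(y)=F(y)$ sum to at most $\pi(F)=1$.
\item No term has $v(y)=g_{q'}(y)$ with $q'<q$, because $H_{q'}\le s$.
\item The terms with $v(y)=g_q(y)$ sum to at most $\Phi_{g_q}(s)$, because $g_q(z)\le v(z)$.
\item Put $j^*:=(q+3)n$. Every term satisfies $Pf_t(z)\le Tv(z)\le2^{j^*}$ for all $t$. Hence the remaining terms sum to at most
\[
Y_q:=\sum_{q'>q}\sum_{y,z}c(y,z)\,g_{q'}(y)\,\one_{\{Pf_{t_{q'}}(z)\le2^{j^*}\}}.
\]
\end{itemize}
All indices in the windows $q'>q$ are at least $j^*+1$. Thus \eqref{eq:selection} and \eqref{eq:far} give $\E'Y_q\le(2/n)\sum_td_{j^*}(f_t)$. By \eqref{eq:local}, the mean of $\Phi_{g_q}$ over $L_q$ is at most
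\[
2\cE(g_q)/H_q\le4w_q\,d_{j_q}(f_{t_q}).
\]
Let $Z_q$ be the mean of $\Phi_v$ over $L_q$. Another application of \eqref{eq:selection} yields
\[
\E'Z_q\le1+\frac2n\sum_td_{j^*}(f_t)+\frac8n\sum_{j\in I_q}\sum_td_j(f_t).
\]
For each $j\ge1$ we have $\E[M_q\sum_td_j(f_t)]\le2\E M_q$. Indeed, condition on the copy that appears in a given summand of $M_q$. That copy contributes at most one to $\sum_td_j(f_t)$. By independence and \eqref{eq:random}, the other copies contribute at most one in expectation. It follows that
\begin{equation}\label{eq:fluxbound}
\E[M_qZ_q]\le21\,\E M_q.
\end{equation}

\emph{Step 4: the contradiction.}
The flux of $v$ exceeds $42$ on at most a fraction $Z_q/42$ of $L_q$. Lemma~\ref{lem:flatten} and \eqref{eq:gain} therefore give, for every outcome,
\[
84\Psi\ge\sum_q\frac{M_q}{2n}\Bigl(1-\frac{Z_q}{42}\Bigr).
\]
Taking expectations and using \eqref{eq:fluxbound} and \eqref{eq:mass}, we get $84\Psi\ge T/(256n)$. This contradicts $T\ge2^{15}n\Psi$.
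\end{proof}

\subsection{The logarithm is necessary}

\begin{prop}[Sharpness]\label{prop:sharp}
For every $m\ge16$, there are a lazy reversible $P$ on $2m+1$ states and a kernel $K\in\mathcal S(\pi)$ such that
\[
\trob(P)\ge t_{\TV}(PK)\ge m,\qquad t^\star_{\TV}(P)\le\frac{Cm}{\log m}.
\]
Hence the logarithm in Theorem~\ref{thm:certificate} has the optimal order in both assertions.
\end{prop}

\begin{proof}
Take states $o$ and $a_j,b_j$ for $1\le j\le m$. Give $a_j$ and $b_j$ mass $r_j:=2^{-j-3}$, and give $o$ the remaining mass. The edges are $\{a_j,b_j\}$ and $\{b_j,o\}$, each with conductance $r_j/4$. The remaining probability is used for holding, so $P$ is lazy.

Let $K$ send $a_j$ and $b_j$ to $a_{j-1}$ for $j\ge2$. From every other state, let it draw from $\pi$ conditioned on the complement of $\{a_1,\dots,a_{m-1}\}$. Since $2r_j=r_{j-1}$, this kernel is stationary. Started at $a_m$, the chain $PK$ is at $a_{m-t}$ at each time $t<m$. Thus $t_{\TV}(PK)\ge m$.

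Now let $\Phi(f)\le1$, and let $v$ be the positive or negative part of $f-f(o)$. Then $\Phi(v)\le1$. By Theorem~\ref{thm:identity}, it suffices to show that $\pi(v)\le Cm/\log m$. Put $\alpha_j:=r_jv(a_j)$ and $\beta_j:=r_jv(b_j)$. The flux at level zero gives $\sum_j\beta_j\le4$. The edge $\{a_j,b_j\}$ then gives $\alpha_j\le8$.

The indices with $\alpha_j\le m^{-1/4}$ or $\beta_j>m^{-1/2}$ contribute at most $m^{3/4}+32m^{1/2}$ to $\sum_j\alpha_j$. For any other index, the edge $\{a_j,b_j\}$ contributes at least $\alpha_j/8$ to $\Phi_v(s)$ whenever $m^{-1/2}\le r_js\le m^{-1/4}$. Summing over these other indices,
\[
\frac{\log m}{32}\sum_j\alpha_j\le\int_{m^{-1/2}}^{2^{m+3}}\Phi_v(s)\,\frac{ds}s\le2m.
\]
This proves the bound on $\pi(v)$. The assertion about certificates follows from \eqref{eq:cert}.
\end{proof}

\section{Partitions with blocks of size two}\label{sec:pairs}

The blocks produced by Lemma~\ref{lem:cone} may be large, and their Gibbs kernel may be expensive to simulate. On graphs of bounded degree, the cheapest partitions already attain the worst case. In this section, $P$ is the lazy simple random walk on a connected graph of maximum degree at most $D$, and constants may depend on $D$.

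\begin{theorem}[Pairs suffice]\label{thm:pairs}
For such a walk $P$, there is a partition with blocks of size at most two such that $t_{\TV}(GPG)\ge c\,t^\star_{\TV}(P)$.
\end{theorem}

We force the walk through a sequence of traps of increasing mass. A similar mechanism drives the example of Hermon~\cite{Her}. Here the traps must be found inside the given graph. They are described by truncations, as in the capacity method of Maz'ya~\cite{Maz}. We use standard facts about electrical networks from~\cite[Chapters~9 and~10]{LP}.

\begin{prop}[Joining traps by pairs]\label{prop:traps}
Let $J$ be a finite set of positive integers. Suppose that for each $j\in J$ there are $a_j>0$ and $\xi_j:\X\to[0,1]$ with
\[
\pi(\xi_j)\le2^{-j},\qquad \pi(\xi_j=1)\ge2^{-j-3},\qquad \cE(\xi_j)\le2^{-j}/a_j.
\]
Then some partition with blocks of size at most two satisfies $t_{\TV}(GPG)\ge c\sum_{j\in J}a_j$.
\end{prop}

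\begin{proof}
Since $\Var(\xi_j)\ge2^{-j-5}$, we have $a_j\le32\trel\le64t_{\TV}(P)$. If $N<14$, then $|J|$ is bounded and the singleton partition suffices. Assume that $N\ge14$.

\emph{Step 1: separated scales.}
Call $j\in J$ a record if $2^{j/2}a_j\ge2^{j'/2}a_{j'}$ for all smaller $j'\in J$. Comparing each index with the last record not exceeding it shows that records carry at least a quarter of $\sum_ja_j$. Let $b$ be a large integer depending on $D$. Keep the records in the heaviest residue class modulo $b$, and discard the one below $b$, if there is one. List the others as $j_1>\dots>j_m$, and put $r_i:=2^{-j_i}$ and $\sigma_i:=a_{j_i}$. Then
\[
\sum_ja_j\le4b\Bigl(\sum_i\sigma_i+64t_{\TV}(P)\Bigr),
\]
and
\begin{equation}\label{eq:scales}
r_m\le2^{-b},\qquad r_{i-1}\le2^{-b}r_i,\qquad r_{i-1}/\sigma_{i-1}\le2^{-b/2}r_i/\sigma_i.
\end{equation}
The singleton partition is allowed. It therefore suffices to assume $m\ge1$ and to attain $c\sum_i\sigma_i$.

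\emph{Step 2: nested traps.}
Divide the graph into connected \emph{tiles} with between $14$ and $27D$ vertices. To do so, repeatedly remove from a rooted spanning tree a minimal descendant subtree with at least $14$ vertices, and join the remainder to the last tile. Let $G_0$ be the Gibbs kernel of this tiling. The Poincar\'e inequality on each tile gives $\norm{g-G_0g}_2^2\le C\cE(g)$, and hence $\cE(G_0g)\le C\cE(g)$. Define
\[
\psi_0:=0,\qquad \psi_i:=\min\bigl\{1,\ 108D^3\,G_0(\xi_{j_i}+P\psi_{i-1})\bigr\},\qquad \chi_i:=(2\psi_i-1)_+.
\]
Put $U_i:=\{\chi_i>0\}$. These functions are constant on tiles. Within a tile, the entries of $G_0$ are at least $1/(27D^2)$. Also $P\psi_{i-1}\ge1/(4D)$ on $U_{i-1}$ and its neighbors. Thus $\chi_i=1$ on $\{\xi_{j_i}=1\}$, on $U_{i-1}$, and on the neighbors of $U_{i-1}$.

Since $P$ and truncation do not increase $\cE$,
\[
\pi(\psi_i)\le C\bigl(r_i+\pi(\psi_{i-1})\bigr),\qquad
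\cE(\psi_i)^{1/2}\le C\bigl((r_i/\sigma_i)^{1/2}+\cE(\psi_{i-1})^{1/2}\bigr).
\]
For large $b$, induction and \eqref{eq:scales} give $\pi(U_i)\le Cr_i$ and $\cE(\chi_i)\le Cr_i/\sigma_i$, with constants independent of $b$.

Put $V_i:=\{\chi_i=1\}\setminus U_{i-1}$. Call a tile of $V_i$ an \emph{entrance tile} if it is adjacent to $U_{i-1}$. All state masses are of order $1/N$. By increasing $b$, we can therefore ensure that $\pi(U_m)\le1/2$, that $V_i$ consists of $n_i\ge cr_iN$ tiles, and that at most $n_i/3$ of them are entrance tiles.

Consider any partition in which each nonsingleton block lies in a single $V_k$. Every $\chi_i$ is then block-constant. Let $u_i$ be the mean exit time from $U_i$ for the projection chain. For a union of blocks $Y\subseteq V_i$, let $g\le u_i$ be the mean time spent in $Y$ before this exit. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:energy}
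\pi(Y)^2=\cE(g,\chi_i)^2\le\cE(g)\cE(\chi_i)=\inner{\one_Y}g\,\cE(\chi_i)\le C\inner{\one_Y}{u_i}\,r_i/\sigma_i.
\end{equation}
In particular, if $|Y|\ge n_i/3$, then the uniform average of $u_i$ over $Y$ is at least $c\sigma_i$.

\emph{Step 3: the pairs.}
For every $n$, there is a connected graph on $n$ vertices with maximum degree at most $13$ whose effective resistances are bounded by a universal constant. For example, take the three-dimensional torus of side $\lfloor n^{1/3}\rfloor$, whose resistances are uniformly bounded, and attach at most seven leaves to each vertex.

Identify the tiles of $V_i$ with the vertices of such a graph. For each of its edges, pair a state of one tile with a state of the other, using each state at most once. Every tile retains an unpaired state; fix one and call it the \emph{port}. A unit flow in the auxiliary graph can be routed along spanning trees of the tiles. Edge conductances are of order $1/N$, so any two ports of $V_i$ are now at effective resistance at most $CN$. Further identifications can only decrease this resistance.

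Independently for each $i\ge2$, pair the ports of the entrance tiles of $V_i$ with ports of its other tiles, using a uniformly random injection. This completes the partition.

\emph{Step 4: the walk is caught at each entrance.}
We claim that $\E u_i(z)\ge c\sigma_i$ for every $z$ in an entrance tile of $V_i$. Here the expectation is over the injection in $V_i$, with all other pairs fixed. Let $x$ be the port of the tile containing $z$. We have $u_i\ge\overline Pu_i$ on $U_i$, and the positive entries of $\overline P$ are at least $1/(4D)$. Following a path in the tile gives $u_i(z)\ge cu_i(x)$. It suffices to treat $x$.

Condition on the partners of all other entrance ports. The partner $y$ of $x$ is then uniform on a set $Y$ of at least $n_i/3$ ports. Consider the partition in which this last pair has not yet been formed, and let $u^-$ be its mean exit time from $U_i$. For that chain and a union of blocks $B\subseteq U_i$, let $h_B$ be the probability of hitting $B$ before leaving $U_i$. Put $\capa(B):=\cE(h_B)$. Evaluating $\cE(u^-,h_y)$ in two ways gives $\pi(h_y)=u^-(y)\capa(y)$. The same identity after merging $x$ and $y$, together with subadditivity of capacity, gives
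\[
u_i(x)=\frac{\pi(h_{\{x,y\}})}{\capa(\{x,y\})}\ge\frac{\pi(h_y)}{\capa(x)+\capa(y)}=\frac{u^-(y)}{1+\capa(x)/\capa(y)}.
\]
The triangle inequality for effective resistance gives $1/\capa(y)\le1/\capa(x)+CN$. Since $\capa(x)\le\pi(x)\le D/N$, the last denominator is bounded. Averaging over $y$ and applying \eqref{eq:energy} to $u^-$ proves the claim.

\emph{Step 5: the total exit time.}
The pairs in $V_1$ are deterministic. By \eqref{eq:energy}, some $z_1\in V_1$ has $u_1(z_1)\ge c\sigma_1$. Start there, and realize each step of the projection chain as a $G$-move followed by a $P$-move. For $i\ge2$, let $z_i$ be the first state reached outside $U_{i-1}$. It lies in an entrance tile of $V_i$, and its law depends only on the pairs inside $U_{i-1}$. Averaging over the walk and the injections, the strong Markov property and Step~4 give
\[
\E\tau_{U_m}=\sum_{i=1}^m\E u_i(z_i)\ge c\sum_{i=1}^m\sigma_i.
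\]
Some choice of the injections attains this bound. Since $\pi(U_m)\le1/2$, the result follows from \eqref{eq:zeta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Choose $f$ with $\Phi(f)=1$ and $\norm{f-\pi(f)}_1\ge\Psi(P)$, and subtract a median. The positive or negative part $v$ of $f$ then satisfies
\[
\pi(v)\ge\Psi(P)/4,\qquad \pi(v>0)\le1/2,\qquad \Phi(v)\le1.
\]
For $j\ge1$, let $s_j$ be the least $s\ge0$ with $\pi(v>s)\le2^{-j}$. Whenever $\delta_j:=s_{j+1}-s_j>0$, put
\[
\xi_j:=\min\{1,(v-s_j)_+/\delta_j\},\qquad a_j:=2^{-j}\delta_j.
\]
Then $\pi(\xi_j)\le2^{-j}$ and $\pi(\xi_j=1)\ge2^{-j-1}$. Also $\cE(\xi_j)\le\cE(v,\xi_j)/\delta_j\le1/\delta_j$. Finally, $s_1=0$, so $\sum_ja_j\ge\pi(v)$. Apply Proposition~\ref{prop:traps} and Theorem~\ref{thm:identity}.
\end{proof}

\begin{remark}[The lamplighter walk]
Consider the $3$-regular Cayley graph of $\mathbb Z_2\wr\mathbb Z_n$, in which the lamplighter either moves one step or flips the current lamp. Its lazy walk has total variation mixing time of order $n^2$; see~\cite{HJ} and~\cite[Chapter~19]{LP}. For large $n$, choose a $(C/n)$-Lipschitz function $\beta:\mathbb Z_n\to[0,1]$ that vanishes at the sites $1,\dots,\lfloor n/4\rfloor$ and equals one on at least $n/8$ sites. For $1\le j\le n/4$, put
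\[
\xi_j(\omega,x):=\beta(x)\one_{\{\omega_1=\dots=\omega_j=0\}}.
\]
No flip changes $\xi_j$, so Proposition~\ref{prop:traps} applies with $a_j=cn^2$. Some partition into pairs and singletons therefore has $t_{\TV}(GPG)\ge cn^3$. By~\cite[Section~4]{CW26}, the same partition strictly decreases the Frobenius distance to stationarity at every positive time.
\end{remark}

\end{document}
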